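\documentclass[12pt]{article}
\usepackage{enumerate}
\usepackage{amsmath}
\usepackage{amssymb}
\newcommand{\be}{\begin{equation}}
\newcommand{\ee}{\end{equation}}
\newcommand{\head}[1]{\par\vspace{0.2cm}\noindent{\bf #1}\ }
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\qed}{\hfill$\square$}

\title{$k$th price auctions and completely monotone functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\centerline{\bf Abstract}
\noindent Let risk neutral bidders have independent private values from a continuous distribution $F$ whose support is an interval starting at zero. We show that the $k$th price auction with $n$ bidders has a symmetric equilibrium for all $n\geq k\geq 3$ if and only if the inverse function of $1/F$ is completely monotone. The symmetric equilibrium is then unique, even in mixed strategies, and its bid function is a finite series of positive terms. The condition holds for every linear density and for all gamma, Weibull and lognormal distributions. Under a further condition on the lower tail, which these examples satisfy, there is no asymmetric equilibrium in increasing strategies. If values are also bounded, there is no other equilibrium in which the highest bid is almost surely unique.

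\head{Keywords:} $k$th price auction; completely monotone functions; Bernstein's theorem; asymmetric equilibria; uniqueness

\newpage

\begin{quote}
\small ``Man muss immer umkehren'' (One must always invert)\\
attributed to C.~G.~J. Jacobi
\end{quote}

\section{Introduction}

A $k$th price auction sells an object to the highest bidder at the $k$th highest bid. For $k\geq 3$, revenue equivalence yields a single candidate for a symmetric, increasing equilibrium. The candidate involves derivatives of order up to $k-2$, and the difficulty is to decide whether it increases. This paper determines the distributions for which it does so for every $k$ and every number $n\geq k$ of bidders. It also gives conditions that exclude asymmetric equilibria.

The uniform case was solved by Kagel and Levin (1993); see also Wolfstetter (2001). Monderer and Tennenholtz (2000) characterized symmetric equilibria, under regularity assumptions, by monotonicity and an integral equation. Nawar and Sen (2018) wrote the candidate for a linear density as an alternating series in Catalan numbers. They proved that it is the unique symmetric, increasing equilibrium for the triangle distribution $F(x)=ax^2/2$, and bounded it when $n+4>2k$. The strongest results we know are those of Mihelich and Shu (2018, 2020). They expressed the candidate through the quantile function $Q=F^{-1}$ and proved that it increases in two cases: when $F(x)=x^\alpha$, and when the first $k-1$ derivatives of $Q$ are positive. The second case requires a decreasing density, so neither covers a density that rises and then falls.

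We consider risk neutral bidders with independent values from a continuous distribution $F$ supported on an interval starting at zero. A symmetric equilibrium exists for all $n\geq k\geq 3$ exactly when $q(s)=Q(1/s)$, the inverse function of $1/F$, is completely monotone (Theorem 1, Section 3.3). The bid is then a series of positive terms, which gives lower and upper bounds. The theorem applies to all linear densities and to the gamma, Weibull and lognormal families, and we classify the beta family completely. It rests on a necessary and sufficient condition for each pair $(n,k)$ that assumes no smoothness (Lemma 1).

The papers above treat symmetric profiles. Chawla and Hartline (2013) excluded asymmetric equilibria in a class of auctions where payments depend only on a bidder's own bid and rank, and $k$th price auctions are not of this kind. The second price auction has many asymmetric equilibria (Blume and Heidhues, 2004). For $k\geq 3$ we show that, under a condition on the lower tail of $F$, every equilibrium in increasing strategies is symmetric. If values are also bounded and $q$ is not a polynomial near $s=1$, the same holds for every equilibrium, pure or mixed, without ties for the highest bid (Theorem 2, Section 3.4). In particular, the uniqueness theorem of Nawar and Sen extends to every linear density, and either of its qualifiers ``symmetric'' and ``increasing'' can be deleted. We do not rule out equilibria that are asymmetric and also have ties.

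Section 2 sets up the model and Section 3 contains the results on equilibrium. The Appendix supplies the remaining proofs.

\section{The basic framework}

Throughout, $n\geq k\geq 3$, and we write $m=n-k$ and $r=k-2$. The bidders $i\in N=\{1,\ldots,n\}$ are risk neutral. Their private values $X_i$ are independent with a common continuous distribution function $F$, which increases strictly from $0$ to $1$ on $[0,\omega)$, where $0<\omega\leq\infty$. Let $Q:[0,1]\to[0,\omega]$ be its inverse. We write $f=F'$ when this exists.

Bids lie in $[0,\infty)$ and may be randomized. Ties are broken uniformly at random, and the price is the $k$th highest bid, counted with multiplicity. A profile is an {\it equilibrium} if, almost surely (a.s.), the bid $B_i$ of each bidder maximizes her expected payoff given $X_i$. Strategies that agree for almost every value are identified. A profile is {\it symmetric} if all bidders use the same strategy, {\it increasing} if each uses a strictly increasing pure strategy, and {\it tie-free} if the highest bid is a.s.\ unique. Increasing profiles are tie-free.

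To deal with atoms and gaps, we replace bids by ranks. Fix a profile, let $K$ be the average of the $n$ bid distribution functions, and put $I(c)=[K(c-),K(c)]$. A bidder who bids $c$ independently draws a {\it rank} uniformly from $I(c)$. Awarding the object to the highest rank reproduces the auction, including its tie-breaking rule. Let $T_i$ be the rank of bidder $i$ and $H_i$ its distribution function. For $0\leq t<1$ put $b(t)=\inf\{c\geq 0:K(c)\geq t\}$; this function is non-decreasing and left-continuous, with $b(0)=0$. By the standard properties of this distributional transform (R\"uschendorf, 2009),
$$\frac1n\sum_{i\in N}H_i(t)=t\quad\mbox{and}\quad B_i=b(T_i)\mbox{ a.s.}$$
In particular each $H_i$ is continuous.

With rank $t$, bidder $i$ wins with probability $G_i(t)=\prod_{j\neq i}H_j(t)$. Let $M_i(t)$ be her expected payment, that is, the expectation of the $(k-1)$th highest rival bid times the indicator that all rival ranks are below $t$. Put
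$$\pi_i(x,t)=xG_i(t)-M_i(t).$$
At value $x$, the payoff from any bid $c$ is the average of $\pi_i(x,\cdot)$ over $I(c)$. Let $U_i(x)$ be the supremum of this payoff over $c$. The function $U_i$ is $1$-Lipschitz, and it is non-negative because one can bid zero.

For $i\neq j$ let $R_{ij}=\prod_{l\neq i,j}H_l$. Where $R_{ij}(t)>0$, let $p_{ij}(t)$ be the expected $(k-2)$th highest bid of the bidders other than $i,j$, given that their ranks are all below $t$; elsewhere put $p_{ij}=0$. Where $R_{ij}>0$, this function is continuous and non-decreasing, and it is finite for $t<1$. Conditioning on the identity and rank of the highest rival gives
\be\label{dm}
\dd G_i=\sum_{j\neq i}R_{ij}\dd H_j,\qquad \dd M_i=\sum_{j\neq i}p_{ij}R_{ij}\dd H_j.
\ee

\head{Proposition 1} {\it Let $V$ have the beta distribution with parameters $(m+1,r)$. A symmetric profile is an equilibrium if and only if $B_i=b(F(X_i))$ a.s.\ for a strictly increasing function $b:(0,1)\to[0,\infty)$ that satisfies}
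\be\label{foc}
E[b(uV)]=Q(u),\qquad 0<u<1.
\ee

\head{Proof} Deferred to the Appendix. \qed

\head{Remark 1} Equation (\ref{foc}) is the equation of Monderer and Tennenholtz (2000), written in quantiles, and Proposition 1 is a version of their characterization. We include a proof because we allow mixed and discontinuous strategies, pooling, and distributions without a density.

\section{Equilibria of a $k$th price auction}

Define $q(s)=Q(1/s)$ for $s>1$. This function is continuous and decreases strictly to zero. Put
$$g(s)=-s^{-m}q'(s),\qquad g_j=(-1)^jg^{(j)},$$
where derivatives are taken in the sense of Schwartz distributions on $(1,\infty)$. If $F$ has a positive continuous density on $(0,\omega)$, then
\be\label{qp}
-q'(s)=\frac{F(x)^2}{f(x)}\quad\mbox{at}\quad s=\frac1{F(x)}.
\ee

\head{Lemma 1} {\it The $k$th price auction with $n$ bidders has a symmetric equilibrium if and only if $g_r$ is a non-negative measure with full support in $(1,\infty)$. In that case $g_0,\ldots,g_{r-1}$ are positive non-increasing functions, and the symmetric equilibrium is unique and given by}
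\be\label{bmeas}
b(u)=\frac{m!}{(n-2)!}\int_{(1/u,\infty)}v^{n-2}\,g_r(\mathrm{d}v).
\ee

\head{Proof} Deferred to the Appendix. \qed

\vspace{0.2cm}
The idea is that the substitution $s=1/u$ turns (\ref{foc}) into Williamson's (1956) integral representation of multiply monotone functions.

\subsection{Bid function in terms of the inverse of $1/F$}

Suppose $q$ is infinitely differentiable. For $0<x<\omega$ define
$$d_\ell(x)=\frac{(-s)^\ell q^{(\ell)}(s)}{\ell!}\quad\mbox{at}\quad s=\frac1{F(x)}.$$
These coefficients do not depend on $n$ or $k$. We have $d_0(x)=x$ and, when (\ref{qp}) applies, $d_1(x)=F(x)/f(x)$.

\head{Lemma 2} {\it If $q$ is infinitely differentiable and a symmetric equilibrium exists, its bid function is}
\be\label{series}
\beta_{n,k}(x)=\sum_{\ell=0}^{k-2}w_\ell\,d_\ell(x),\qquad w_\ell=\binom{k-2}{\ell}\Big/\binom{n-2}{\ell}.
\ee

\head{Proof} Equation (\ref{foc}) reads
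$$u^{n-2}Q(u)=\frac{(n-2)!}{m!}\int_0^u\frac{(u-y)^{r-1}}{(r-1)!}\,y^mb(y)\dd y.$$
Differentiating $r$ times gives, almost everywhere, the formula of Mihelich and Shu (2020):
\be\label{ms}
b(u)=\frac{m!}{(n-2)!}\,u^{-m}\big(u^{n-2}Q(u)\big)^{(r)}.
\ee
In the variable $u=F(x)$, the right sides of (\ref{series}) and (\ref{ms}) are linear differential operators of order $r$ applied to $Q$. It is therefore enough to compare them on $u^z$ for $z=0,\ldots,r$. Write $(z)_\ell=z(z+1)\cdots(z+\ell-1)$. For $u^z$ we have $d_\ell=u^z(z)_\ell/\ell!$, while (\ref{ms}) gives $u^z\binom{n-2+z}{r}/\binom{n-2}{r}$. Since $w_\ell=\binom{m+r-\ell}{r-\ell}/\binom{n-2}{r}$, what we need is the Chu--Vandermonde identity
$$\sum_{\ell=0}^r\binom{m+r-\ell}{r-\ell}\frac{(z)_\ell}{\ell!}=\binom{m+r+z}{r}.$$
Both sides are the coefficient of $y^r$ in $(1-y)^{-m-1}(1-y)^{-z}$. \qed

\head{Remark 2} For the triangle distribution $q$ is a multiple of $s^{-1/2}$. Then $d_\ell(x)=(\ell+1)C_\ell\,x/4^\ell$, where $C_\ell$ is the $\ell$th Catalan number. So the alternating Catalan series of Nawar and Sen (2018) equals a Catalan series with positive terms.

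\subsection{Results on completely monotone functions}

A function $h$ on $(1,\infty)$ is {\it completely monotone} if it is infinitely differentiable and $(-1)^jh^{(j)}\geq 0$ for all $j\geq 0$. By Leibniz's rule, products of such functions are completely monotone. Bernstein's theorem (Widder, 1941, Chapter IV) says that $h$ is completely monotone if and only if
\be\label{bern}
h(s)=\int_{[0,\infty)}e^{-sy}\,\nu(\mathrm{d}y)\qquad(s>1)
\ee
for a non-negative measure $\nu$ that makes the integral finite. It follows that if $h$ is completely monotone and not constant, then $(-1)^jh^{(j)}>0$ everywhere for all $j$.

The next test is useful when $Q$ has no explicit form.

\head{Lemma 3} {\it Suppose values are distributed as $\psi(Y)$, where $Y$ has distribution function $F_0$ and a smooth positive density $f_0$ on an open interval, and $\psi$ is strictly increasing. Suppose $\psi$ belongs to a family $\mathcal{C}$ of smooth non-negative functions on that interval which is closed under non-negative linear combinations and under $h\mapsto(F_0/f_0)h'$. Then $q$ is completely monotone.}

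\head{Proof} We have $q(s)=\psi(y)$ at $s=1/F_0(y)$. The operator $-\mathrm{d}/\mathrm{d}s=(F_0^2/f_0)\,\mathrm{d}/\mathrm{d}y$ sends $F_0^jh$ to $F_0^{j+1}[jh+(F_0/f_0)h']$. By induction, $(-1)^jq^{(j)}$ is $F_0^j$ times a member of $\mathcal{C}$. \qed

\subsection{Distributions with an equilibrium for all $n$ and $k$}

\head{Theorem 1} {\it In the framework of Section 2, the following are equivalent.}
\begin{enumerate}[(a)]
\item {\it For all $n\geq k\geq 3$, the $k$th price auction with $n$ bidders has a symmetric equilibrium.}
\item {\it For infinitely many $n$, the $n$th price auction with $n$ bidders has a symmetric equilibrium.}
\item {\it The function $q(s)=F^{-1}(1/s)$ is completely monotone on $(1,\infty)$.}
\end{enumerate}
{\it If they hold, then $F$ has a positive density on $(0,\omega)$, and for all $n\geq k\geq 3$:}
\begin{enumerate}[(i)]
\item {\it The only symmetric equilibrium, pure or mixed, is $\beta_{n,k}$ of $(\ref{series})$. This function is strictly increasing and all its terms are positive.}
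\item {\it With $\rho=(k-2)/(n-2)$,}
\be\label{bounds}
x+\rho\,\frac{F(x)}{f(x)}\ \leq\ \beta_{n,k}(x)\ \leq\ F^{-1}\Big(\frac{F(x)}{1-\rho}\Big).
\ee
{\it The lower bound holds for $0<x<\omega$ and is an equality for $k=3$. The upper bound holds for $0<F(x)<1-\rho$. It is asymptotically exact: if $n\to\infty$ and $\rho\to\rho_0<1-F(x)$, then $\beta_{n,k}(x)\to F^{-1}(F(x)/(1-\rho_0))$.}
\end{enumerate}

\head{Proof} Clearly (a) implies (b). Assume (b), and apply Lemma 1 with $m=0$ and arbitrarily large $r$. For every $j\geq 1$, the distribution $(-1)^jq^{(j)}$ is then a positive monotone function. So all derivatives of $q$ are locally bounded, $q$ is smooth, and (c) holds.

Assume (c). Then $g$ is the product of the completely monotone functions $s^{-m}$ and $-q'$. It is positive and integrable at infinity, so it is not constant. Hence $g_r>0$ everywhere, and Lemma 1 gives (a). Since $q$ is not constant, $q'<0$ and all $d_\ell$ are positive. So $F$ has a positive density, and (i) follows from Proposition 1 and Lemmas 1 and 2.

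The lower bound in (\ref{bounds}) consists of the first two terms of (\ref{series}). For the upper bound, set $w_\ell=0$ for $\ell>r$, and note that for $\ell\leq r$,
$$w_\ell=\prod_{j=0}^{\ell-1}\frac{k-2-j}{n-2-j}\leq\rho^\ell.$$
Represent $q$ as in (\ref{bern}) and put $s=1/F(x)$. If $(1-\rho)s>1$, then
$$\sum_{\ell=0}^\infty\rho^\ell d_\ell(x)=\int e^{-sy}\sum_{\ell=0}^\infty\frac{(\rho sy)^\ell}{\ell!}\,\nu(\mathrm{d}y)=q((1-\rho)s),$$
which is the upper bound. Finally, if $n\to\infty$ and $\rho\to\rho_0$, then $w_\ell\to\rho_0^\ell$ for each $\ell$. The terms are eventually dominated by the summable sequence $\rho_1^\ell d_\ell(x)$, for any fixed $\rho_1\in(\rho_0,1-F(x))$. This gives the limit. \qed

\head{Corollary 1} {\it The conditions of Theorem 1 hold for}
\begin{enumerate}[(i)]
\item {\it every linear density on a bounded interval $[0,\omega]$;}
\item {\it the distribution of $\theta Y^\gamma$, where $\theta,\gamma>0$ and $Y$ is either gamma with any shape $a>0$ or beta with parameters $a>0$ and $a'\geq 1$ (this includes all Weibull and power distributions);}
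\item {\it every lognormal distribution;}
\item {\it each of these distributions conditioned on an interval $[0,\omega']$, $\omega'>0$.}
\end{enumerate}

\head{Proof} (i) If $f(x)=ax+a_0$, then $f^2=a_0^2+2aF$, and (\ref{qp}) gives
$$-q'(s)=s^{-3/2}(a_0^2s+2a)^{-1/2}.$$
Here $a_0^2s+2a=sf(x)^2>0$ for $s>1$. Both factors are completely monotone, whatever the sign of $a$. As $q>0$, so is $q$.

(ii) The standard series for the incomplete gamma and beta functions (Olver et al., 2010, Sections 8.7 and 8.17) give, respectively,
$$\frac{F_0(y)}{f_0(y)}=\sum_{j=0}^\infty\frac{y^{j+1}}{(a)_{j+1}}\quad\mbox{and}\quad\frac{F_0(y)}{f_0(y)}=\frac{y(1-y)}{a}\sum_{j=0}^\infty\frac{(a+a')_j}{(a+1)_j}\,y^j.$$
When $a'\geq1$, the ratio $(a+a')_j/(a+1)_j$ is non-decreasing in $j$. So in both cases $F_0/f_0$ is $y$ times a power series with non-negative coefficients that converges on the range of $Y$. Apply Lemma 3 with $\mathcal{C}$ the products of $y^\gamma$ with such series.

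(iii) For standard normal $Y$ we have $F_0(y)/f_0(y)=\int_0^\infty e^{yz-z^2/2}\dd z$, whose derivatives are all positive. Apply Lemma 3 with $\psi(y)=\theta e^{\gamma y}$ and $\mathcal{C}$ the functions whose derivatives of every order $j\geq0$ are non-negative.

(iv) Conditioning replaces $q(s)$ by $q(s/F(\omega'))$. \qed

\head{Remark 3} For the triangle distribution, the lower bound in (\ref{bounds}) is the bound $(1+\rho/2)x$ of Nawar and Sen, without their restriction $n+4>2k$. As $\beta_{n,k}$ is linear here, the upper bound $x/\sqrt{1-\rho}$ holds for all $x$ when $k<n$. It improves on their bound $(1+7\rho/8)x$ whenever $\rho\leq1/2$.

\head{Remark 4} Lemma 1 also proves non-existence. For a beta distribution with $a'<1$, the function $g=F^{m+2}/f$ tends to zero as $s\downarrow1$, so it is not positive and non-increasing. Thus a beta distribution admits a symmetric equilibrium for all $n\geq k\geq3$ if $a'\geq1$, and for no such pair if $a'<1$.

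A log-concave density is not enough either. For the tent density $f(x)=4\min\{x,1-x\}$ on $[0,1]$,
$$g(s)=8^{-1/2}s^{-m-3/2}\max\{1,(s-1)^{-1/2}\}.$$
This is strictly decreasing and strictly convex, so Lemma 1 gives a symmetric equilibrium for $k=3,4$. For $k\geq5$ the lemma requires $g$ to be continuously differentiable, which fails at $s=2$. So there is then no symmetric equilibrium, however many bidders there are.

\subsection{Asymmetric equilibria}

We use the following condition on the lower tail:
\be\label{LT}
x\,[A-\log F(x)]^2\mbox{ is strictly increasing on }(0,\omega)\mbox{ for some }A\geq2.
\ee
For a continuous density it holds if $2xf(x)/F(x)<A-\log F(x)$, and hence whenever $xf(x)/F(x)$ is bounded.

Fix a tie-free equilibrium. Let $t_0<1$ be the largest $t$ with $\prod_jH_j(t)=0$. Let $S_i$ be the support of $T_i$ intersected with $[0,1)$, and put $x_i(t)=Q(H_i(t))$. A pair of random variables is {\it comonotone} if it a.s.\ lies in a set on which $(x'-x)(y'-y)\geq0$ for any two points $(x,y)$ and $(x',y')$. The law of such a pair is determined by its marginals.

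\head{Lemma 4} {\it At a tie-free equilibrium, $(X_i,G_i(T_i))$ is comonotone, $x_i(t)$ is finite for $t<1$, and}
\begin{align*}
U_i(x)&\geq\pi_i(x,t)&&\mbox{\it for all }x\geq0\mbox{ \it and }t\in(t_0,1),\\
U_i(x_i(t))&=\pi_i(x_i(t),t)&&\mbox{\it for all }t\in S_i.
\end{align*}

\head{Proof} Deferred to the Appendix. \qed

\vspace{0.2cm}
Comparing two bidders at a time is a familiar route to uniqueness (Maskin and Riley, 2003; Chawla and Hartline, 2013). Here the marginal price depends on the whole distribution of lower bids. We therefore compare the two bidders at a point where a suitable gap between their distributions is largest.

\head{Lemma 5} {\it Assume $(\ref{LT})$. For any two bidders at a tie-free equilibrium, labelled $1$ and $2$, if $H_1\leq H_2$ on $[0,t_0]$ then $H_1\leq H_2$ on $[0,1]$.}

\head{Proof} {\it Step 1: a supporting line.} Let $\Psi(h)=1/(A-\log h)$, with $\Psi(0)=0$. If the claim fails, $\Psi(H_1)-\Psi(H_2)$ attains a maximum $\delta>0$ at a point of $(t_0,1)$. Let $h_1>h_2>0$ be the values of $H_1,H_2$ there, and let $v_1=Q(h_1)>v_2=Q(h_2)$. Then $H_1\leq\Phi(H_2)$ everywhere and $h_1=\Phi(h_2)$, where
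$$\Phi(h)=\exp\Big(A-\frac{1}{\Psi(h)+\delta}\Big).$$
With $L=A-\log h\geq2$ we compute
$$\Phi'(h)=\frac{\Phi(h)}{h(1+\delta L)^2},\qquad
\frac{\mathrm{d}\log\Phi'}{\mathrm{d}L}=\frac{\delta\,[2(L-1)+\delta L(L-2)]}{(1+\delta L)^2}\geq0.$$
As $L$ decreases in $h$, the function $\Phi$ is concave on $[0,1]$. Put
$$\lambda=\Phi'(h_2)=\frac{h_1\Psi(h_2)^2}{h_2\Psi(h_1)^2},\qquad\varepsilon=h_1-\lambda h_2>0.$$
Concavity and (\ref{LT}) give, respectively,
\be\label{line}
D:=\varepsilon+\lambda H_2-H_1\geq0\mbox{ on }[0,1],\qquad \lambda h_2v_1>h_1v_2.
\ee

{\it Step 2: comparing payments.} Write $R=R_{12}$ and $p=p_{12}$. Let $W_1\geq\cdots\geq W_{n-2}$ be the ranks of the other bidders, and put $W_{n-1}=0$. When bidder $1$ wins, she pays $b$ evaluated at the median of $T_2,W_{k-2},W_{k-1}$. This price equals
$$b(W_{k-2})-\int_{[W_{k-1},W_{k-2})}\mathbf{1}\{T_2\leq y\}\dd b(y),$$
where $\mathrm{d}b$ gives mass $b(z)-b(y)$ to $[y,z)$. Define the measure
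$$\nu_t(\mathrm{d}y)=\Pr(W_{k-1}\leq y<W_{k-2},\ W_1<t)\dd b(y),$$
which increases with $t$. Taking expectations, and doing the same for bidder $2$,
$$M_1(t)=(H_2Rp)(t)-\int H_2\dd\nu_t,\qquad M_2(t)=(H_1Rp)(t)-\int H_1\dd\nu_t.$$
The total mass of $\nu_t$ is $(Rp)(t)-E[b(W_{k-1})\mathbf{1}\{W_1<t\}]$. Hence
\be\label{mono}
(M_2-\lambda M_1+DRp)(t)=\varepsilon E[b(W_{k-1})\mathbf{1}\{W_1<t\}]+\int D\dd\nu_t,
\ee
which is non-decreasing in $t$ by (\ref{line}).

{\it Step 3: two deviations.} Take $t_1\in S_1$ and $t_2\in S_2$ with $t_0<t_1\leq t_2$, and put $\xi_1=x_1(t_1)$ and $\xi_2=x_2(t_2)$. Let $\Delta$ denote the increment from $t_1$ to $t_2$. Lemma 4 gives
$$\Delta M_1\geq\xi_1\Delta(H_2R),\qquad\Delta M_2\leq\xi_2\Delta(H_1R).$$
Together with the monotonicity of (\ref{mono}), these imply
\be\label{key}
R(t_2)\Gamma(t_2)\leq R(t_1)\Gamma(t_1),\quad\mbox{where }\Gamma=\lambda\xi_1H_2-\xi_2H_1-pD.
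\ee
Put $\kappa=\lambda\xi_1h_2-\xi_2h_1$. Since $D=\lambda(H_2-h_2)-(H_1-h_1)$,
\begin{align}
\Gamma&=\kappa+(\xi_1-\xi_2)(H_1-h_1)+(\xi_1-p)D\label{right}\\
&=\kappa-\lambda(\xi_1-\xi_2)(h_2-H_2)-(p-\xi_2)D.\label{left}
\end{align}

{\it Step 4: the contradiction.} The set where $(H_1,H_2)=(h_1,h_2)$ is an interval $[\alpha_1,\alpha_2]\subset(t_0,1)$, possibly a point. Because $D\geq0$, we have $H_1<h_1$ to the left of $\alpha_1$ and $H_2>h_2$ to the right of $\alpha_2$. So $\alpha_1\in S_1$ is a limit of smaller points of $S_1$, and $\alpha_2\in S_2$ is a limit of larger points of $S_2$. For $(t_1,t_2)$ near $(\alpha_1,\alpha_2)$, the pair $(\xi_1,\xi_2)$ is near $(v_1,v_2)$. Then $\xi_1>\xi_2$, $R(t_1)>0$, and $\kappa>0$ by (\ref{line}).

If $R(\alpha_1)<R(\alpha_2)$, take $t_1=\alpha_1$ and $t_2=\alpha_2$. Then $\Gamma=\kappa$ at both points, contradicting (\ref{key}). Otherwise the other bidders have no mass on $[\alpha_1,\alpha_2]$, so $p$ has a constant value $p^*$ there.

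If $p^*<v_1$, take $t_1=\alpha_1$ and $t_2$ slightly above $\alpha_2$. At $t_2$ the quantities $H_1-h_1$ and $D$ are non-negative with positive sum $\lambda(H_2-h_2)$. By (\ref{right}), $\Gamma(t_2)>\kappa=\Gamma(t_1)$.

If $p^*\geq v_1$, take $t_2=\alpha_2$ and $t_1$ slightly below $\alpha_1$, so that $p(t_1)>\xi_2$. At $t_1$ the quantities $\lambda(h_2-H_2)$ and $D$ are non-negative with positive sum $h_1-H_1$. By (\ref{left}), $\Gamma(t_1)<\kappa=\Gamma(t_2)$.

Since $R(t_2)\geq R(t_1)>0$ and $\kappa>0$, both cases contradict (\ref{key}). \qed

\head{Theorem 2} {\it Let $n\geq k\geq3$ and let $F$ satisfy $(\ref{LT})$. A tie-free equilibrium, pure or mixed, is symmetric in each of the following cases.}
\begin{enumerate}[(i)]
\item {\it No bidder bids zero with positive probability. This covers all increasing equilibria.}
\item {\it Values are bounded, and there is no interval $(1,s_1)$ on which $q$ is a polynomial of degree at most $k-3$.}
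\end{enumerate}

\head{Proof} Let $Z=\{i:H_i(t_0)=0\}$, which is not empty. By Lemma 5 its members have a common rank distribution $H_Z$, and $H_Z\leq H_j$ for all $j$. If $Z=N$, then $H_i(t)=t$ for all $i$, so $G_i$ is strictly increasing. Comonotonicity then gives $T_i=F(X_i)$ and $B_i=b(F(X_i))$ a.s., so the equilibrium is symmetric. We suppose that $O=N\setminus Z$ is not empty and derive a contradiction.

\vspace{0.1cm}
{\it Step 1: the lowest winning bids.} Let $c_0=b(t_0+)$. As $t\downarrow t_0$, the law of $B_j$ given $T_j<t$ converges to that of a variable $B_j^*\leq c_0$. For $j\in Z$ we have $B_j^*=c_0$. For $j\in O$ it has the law of $B_j$ given $T_j\leq t_0$. The bids involved are bounded, so $M_i(t)/G_i(t)$ converges to the expectation $P_i$ of the $(k-1)$th highest of the independent variables $B_j^*$, $j\neq i$.

If $i\in Z$, let $t\downarrow t_0$ within $S_i$. Then $M_i(t)/G_i(t)\leq x_i(t)\to0$, by Lemma 4 and $U_i\geq0$. So $P_i=0$. If $j\in O$, the smallest $t$ with $H_j(t)=H_j(t_0)$ lies in $S_j$ and has $G_j(t)=0$. Hence $U_j(x_j(t_0))=0$, and Lemma 4 gives $P_j\geq x_j(t_0)>0$.

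Let $Z^+$ be the set of $j$ with $\Pr(B_j^*>0)>0$. Then $P_i>0$ exactly when $|Z^+\setminus\{i\}|\geq k-1$. So $Z^+$ is not empty, which implies $c_0>0$ and $Z\subset Z^+$. From $P_i=0$ on $Z$ we get $|Z^+|\leq k-1$. From $P_j>0$ on $O$ we then get $Z^+=Z$ and $|Z|=k-1$. Thus each $j\in O$ a.s.\ bids zero on the event $T_j\leq t_0$, which has positive probability. This settles case (i). From now on assume (ii).

\vspace{0.1cm}
{\it Step 2: the members of $O$ are alike.} By Step 1, $I(0)=[0,t_0]$, so each $H_j$ is linear on this interval. For $j\in O$ we have $x_j(t_0)\leq P_j=c_0$. Bidder $j$ pays at least $c_0$ whenever she wins, so $x_j(t)\geq c_0$ for all $t\in S_j$ with $t>t_0$. If $H_j(t_0)<1$, such $t$ can be chosen with $H_j(t)$ arbitrarily close to $H_j(t_0)$. In every case, therefore, $x_j(t_0)=\min\{c_0,\omega\}$. So the functions $H_j$, $j\in O$, agree on $[0,t_0]$. By Lemma 5 they equal a single function $H_O\geq H_Z$.

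Write $p_{ZZ}$, $p_{ZO}$ and (if $|O|\geq2$) $p_{OO}$ for $p_{ij}$, according to the groups of $i$ and $j$. The bidders who determine $p_{ZZ}$ are $k-3$ members of $Z$ and all of $O$. Passing to $p_{ZO}$, and then to $p_{OO}$, each time replaces a member of $O$ by a member of $Z$. Since $H_Z\leq H_O$, we can couple the two so that the bid does not fall. When all of $O$ bid zero, the first replacement raises the $(k-2)$th highest bid from $0$ to at least $c_0$. Hence
\be\label{order}
p_{ZZ}(1)+\eta\leq p_{ZO}(1)\leq p_{OO}(1),\qquad\eta:=c_0H_O(t_0)^{n-k+1}>0.
\ee

{\it Step 3: suppose $H_O(t_1)=1$ for some $t_1\in(t_0,1)$.} On $(t_1,1)$ the function $H_Z$ is affine and strictly increasing, because the $H_j$ average to $t$. For $i\in Z$, (\ref{dm}) shows that $\pi_i(x,\cdot)$ has derivative $(x-p_{ZZ})G_i'$ there, with $G_i'>0$. So Lemma 4 gives $Q(H_Z(t))=p_{ZZ}(t)$ on $(t_1,1)$.

Only $k-3$ of the ranks that determine $p_{ZZ}(t)$ can exceed $t_1$. Their $(k-2)$th highest is therefore unchanged if each rank is capped at $t_1$. For $l\in Z$, the law of $\min\{T_l,t_1\}$ given $T_l<t$ is an affine function of $s=1/H_Z(t)$. For $l\in O$ it does not depend on $t$. Thus $q(s)=p_{ZZ}(t)$ is a polynomial in $s$ of degree at most $k-3$ on $(1,1/H_Z(t_1))$, contrary to (ii).

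\vspace{0.1cm}
{\it Step 4: suppose $H_O(t)<1$ for all $t<1$.} Then every $S_i$ has points arbitrarily close to $1$. For $j\in O$ and $t_0<t<t'\in S_j$, Lemma 4 gives $M_j(t')-M_j(t)\leq\omega[G_j(t')-G_j(t)]$. Let $t'\to1$. As $G_j(t)<1$, (\ref{dm}) and the monotonicity of $p_{jl}$ yield $\min_{l\neq j}p_{jl}(t)\leq\omega$. Now let $t\to1$. By (\ref{order}), $p_{ZO}(1)\leq\omega$ and $p_{ZZ}(1)\leq\omega-\eta$.

Take $i\in Z$ and $t\in S_i$ with $t>t_0$. She has a rival in $Z$, since $k-1\geq2$. Comparing rank $t$ with ranks tending to $1$ and using (\ref{dm}),
\begin{align*}
x_i(t)[1-G_i(t)]&\leq M_i(1)-M_i(t)\\
&\leq\omega[1-G_i(t)]-\eta H_Z(t)^{n-2}[1-H_Z(t)].
\end{align*}
Since $0<1-G_i(t)\leq(n-1)[1-H_Z(t)]$, we obtain
$$x_i(t)\leq\omega-\frac{\eta H_Z(t)^{n-2}}{n-1}.$$
But $x_i(t)\to\omega$ and $H_Z(t)\to1$ as $t\to1$, a contradiction. \qed

\head{Corollary 2} {\it Suppose $q$ is completely monotone and $xf(x)/F(x)=o(-\log F(x))$ as $x\downarrow0$. Both conditions hold for every distribution in Corollary 1. Then for all $n\geq k\geq3$, the profile in which everyone uses $\beta_{n,k}$ is the only symmetric equilibrium and the only increasing equilibrium. If $\omega<\infty$, it is the only tie-free equilibrium.}

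\head{Proof} By (\ref{qp}) and the convexity of $q$, the function $f/F^2$ is non-increasing. Integrating it over $[x/2,x]$ gives
$$\frac{xf(x)}{F(x)}\leq\frac{xf(x)}{F(x)^2}\leq\frac{2}{F(x/2)}.$$
So $xf/F$ is bounded on $[x_0,\omega)$ for each $x_0>0$. With the hypothesis at zero, this gives (\ref{LT}) for large $A$. No derivative of $q$ vanishes, so $q$ is not a polynomial on any interval. The conclusions follow from Theorems 1 and 2.

For the distributions in parts (i) and (ii) of Corollary 1, $xf/F$ has a finite limit at zero. For the lognormal it is of order $|\log x|$, while $-\log F$ is of order $|\log x|^2$. Conditioning on $[0,\omega']$ leaves $f/F$ unchanged and shifts $\log F$ by a constant. \qed

\head{Remark 5} Theorem 2 does not assume that a symmetric equilibrium exists. The tent density of Remark 4 has bounded $xf/F$, and $q(s)=1-\sqrt{(s-1)/(2s)}$ near $s=1$. So for $n\geq k\geq5$ it admits neither a symmetric nor a tie-free equilibrium.

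\section*{Appendix}

Let $\bar G_i(c)$ be the probability that bidder $i$ wins with bid $c$. It is the average of $G_i$ over $I(c)$.

\head{Lemma A1} (i) {\it If $t$ is an endpoint of some $I(c)$, then $U_i(x)\geq\pi_i(x,t)$ for all $x$.} (ii) {\it At an equilibrium, $(X_i,\bar G_i(B_i))$ is comonotone.}

\head{Proof} (i) If $t=0$, then $\pi_i(x,t)=0$. If $t=1$, any bid above $c$ has rank $1$. Let $0<t<1$. If $t=K(c)$, let $c'\downarrow c$. If $t=K(c-)$, then $c>0$ and we let $c'\uparrow c$. In each case both endpoints of $I(c')$ tend to $t$, so the payoff from $c'$ tends to $\pi_i(x,t)$.

(ii) If $c$ is optimal at $x$ and $c'$ at $x'$, adding the two optimality inequalities gives $(x'-x)[\bar G_i(c')-\bar G_i(c)]\geq0$. \qed

\head{Proof of Proposition 1} At a symmetric profile $H_i(t)=t$, and we drop the bidder subscripts. The $(k-2)$th highest of $n-2$ independent uniform variables on $[0,1]$ has the law of $V$. So by (\ref{dm}),
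\be\label{sym}
p(t)=E[b(tV)],\qquad\pi(x,t)=\int_0^t[x-p(y)]\dd(y^{n-1}).
\ee

Suppose the profile is an equilibrium. If $b(t)<b(t')$, then the interval $I(b(t))$, which contains $t$, lies to the left of $I(b(t'))$, which contains $t'>t$. Hence $\bar G(b(t))<\bar G(b(t'))$. By Lemma A1(ii), $(X_i,B_i)$ is therefore comonotone, so $B_i=b(F(X_i))$ a.s. Thus $b(u)$ is optimal at value $Q(u)$ for almost every $u$.

We next exclude atoms. Suppose $I(c)=[t',t'']$ with $t'<t''$, so that $b=c$ on $(t',t'')$.

If $t'=0$, the bid $c$ earns $(x-c)\bar G(c)$. This is non-negative for arbitrarily small $x$, so $c=0$. A small bid $c'>0$ then earns at least $(x-c')(t'')^{n-1}$. This exceeds the payoff $x(t'')^{n-1}/n$ from bidding zero, a contradiction.

If $t'>0$, then $b<c$ on $(0,t')$. So $p(t)>p(t')$ for $t\in(t',t'')$, because $tV>t'$ with positive probability. By Lemma A1(i), for almost every $u\in(t',t'')$,
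$$\int_{t'}^{t''}\int_{t'}^t[Q(u)-p(y)]\dd(y^{n-1})\dd t\geq0.$$
Letting $u\downarrow t'$ gives $Q(t')>p(t')$. Choose $u<t'$ such that $x=Q(u)>p(t')$ and $b(u)$ is optimal at $x$. By (\ref{sym}), $\pi(x,\cdot)$ is strictly increasing on $[0,t']$. The interval $I(b(u))$ lies in $[0,t']$ and contains $u$. So $b(u)$ earns less than $\pi(x,t')\leq U(x)$, again a contradiction.

Hence $K$ is continuous, $b$ is strictly increasing, and the bid $b(t)$ has rank $t$. For almost every $u$, the function $\pi(Q(u),\cdot)$ is maximized over $(0,1)$ at $u$, which gives $p(u)=Q(u)$. By continuity, (\ref{foc}) holds for all $u$.

Conversely, suppose $b$ is strictly increasing and satisfies (\ref{foc}). Then $K$ is continuous and $p=Q$. By (\ref{sym}), the payoff $\pi(x,K(c))$ is maximal when $K(c)=F(x)$, and the bid $b(F(x))$ achieves this. \qed

\head{Proof of Lemma 1} A non-negative non-decreasing solution of (\ref{foc}) has $b(0+)=0$. After changing it at countably many points, we can write $b(u)=\mu((1/u,\infty))$ for a measure $\mu$ on $(1,\infty)$. The function $b$ is strictly increasing exactly when $\mu$ has full support. With $s=1/u$, equation (\ref{foc}) becomes
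\be\label{mu}
q(s)=\int\Pr(V>s/v)\,\mu(\mathrm{d}v).
\ee
The density of $V$ is $\frac{(n-2)!}{m!(r-1)!}y^m(1-y)^{r-1}$. Substitute $y=z/v$ and put $\sigma(\mathrm{d}v)=\frac{(n-2)!}{m!}v^{2-n}\mu(\mathrm{d}v)$. By Tonelli's theorem, (\ref{mu}) is equivalent to
\be\label{will}
q(s)=\int_s^\infty z^m\left[\int_{(z,\infty)}\frac{(v-z)^{r-1}}{(r-1)!}\,\sigma(\mathrm{d}v)\right]\mathrm{d}z.
\ee

Suppose a symmetric equilibrium exists. By Proposition 1, (\ref{will}) holds with $\sigma$ of full support. So the bracket is $g(z)$, and differentiation gives
\be\label{gj}
g_j(z)=\int_{(z,\infty)}\frac{(v-z)^{r-1-j}}{(r-1-j)!}\,\sigma(\mathrm{d}v)\quad(0\leq j<r),\qquad g_r=\sigma.
\ee
This proves necessity, the properties of the $g_j$, formula (\ref{bmeas}) and uniqueness.

Conversely, suppose $\sigma:=g_r$ is a non-negative measure with full support. Then $g_{r-1}$ is a non-increasing function, and $q,g_0,\ldots,g_{r-2}$ are locally absolutely continuous. As $q$ decreases to zero, $g\geq0$ and $\int_s^\infty z^mg(z)\dd z=q(s)<\infty$.

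If some $g_j$ is non-increasing, its limit at infinity must be zero. Otherwise $j$ integrations would show that $|g|$ is bounded away from zero near infinity. So $g_j\geq0$, and if $j\geq1$ then $g_{j-1}$ is non-increasing. By downward induction, $g_{r-1},\ldots,g_0$ all vanish at infinity. Integrating from infinity gives (\ref{gj}), hence (\ref{will}), and hence (\ref{mu}) for the measure $\mu$ corresponding to $\sigma$.

For $1<s<s'$, (\ref{mu}) gives $\Pr(V>s/s')\,\mu((s',\infty))\leq q(s)$. So $b(u)=\mu((1/u,\infty))$ is finite for $u<1$. It is strictly increasing and satisfies (\ref{foc}), and Proposition 1 applies. \qed

\head{Proof of Lemma 4} Consider an interval $I(c)=[t',t'']$ with $t'<t''$. If $t''>t_0$, every bidder bids at most $c$ with positive probability. As the profile is tie-free, exactly one bidder $j$ has an atom at $c$. On $I(c)$ only $H_j$ varies, and it is affine. By (\ref{dm}), all $G_i$ and $M_i$ are affine there, and $G_j$ and $M_j$ are constant. If instead $t''\leq t_0$, some bidder $l$ has $H_l(t'')=0$. She has no atom at $c$, and $G_i=M_i=0$ on $I(c)$ for all $i\neq l$.

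Each $t\in(t_0,1)$ lies in $I(b(t))$, which is a point or an interval of the first kind. So Lemma A1(i) gives $U_i(x)\geq\pi_i(x,t)$. Moreover, $G_i$ and $M_i$ are constant on $I(c)$ whenever $i$ has an atom at $c$. Hence, a.s.,
\be\label{as}
\bar G_i(B_i)=G_i(T_i)\quad\mbox{and}\quad U_i(X_i)=\pi_i(X_i,T_i).
\ee
By Lemma A1(ii), $(X_i,G_i(T_i))$ is comonotone.

Suppose $x_i(t)=\infty$ for some $t<1$, so that $\omega=\infty$ and $H_i(t)=1$. Then $G_i(t)<1$, because the $H_j(t)$ average to $t$. Choose $t'\in(t_0,1)$ with $G_i(t')>G_i(t)$. For all large $x$ we have $U_i(x)\geq\pi_i(x,t')>xG_i(t)$. This contradicts (\ref{as}), since $T_i\leq t$ a.s.

Finally, $(x_i(T_i),G_i(T_i))$ is comonotone with the same marginals as $(X_i,G_i(T_i))$, so the two pairs have the same law. By (\ref{dm}), $M_i(t)$ is a non-decreasing function of $G_i(t)$. So (\ref{as}) implies $U_i(x_i(T_i))=\pi_i(x_i(T_i),T_i)$ a.s. By continuity the equality holds at every point of $S_i$. \qed

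\section*{References}
{\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Blume, A., Heidhues, P., 2004. All equilibria of the Vickrey auction. {\it Journal of Economic Theory} 114, 170--177.
\item Chawla, S., Hartline, J.D., 2013. Auctions with unique equilibria. {\it Proceedings of the 14th ACM Conference on Electronic Commerce}.
\item Kagel, J.H., Levin, D., 1993. Independent private value auctions: bidder behaviour in first-, second- and third-price auctions with varying numbers of bidders. {\it Economic Journal} 103, 868--879.
\item Maskin, E., Riley, J., 2003. Uniqueness of equilibrium in sealed high-bid auctions. {\it Games and Economic Behavior} 45, 395--409.
\item Mihelich, M., Shu, Y., 2018. $k$-price auctions and combination auctions. arXiv:1810.03494.
\item Mihelich, M., Shu, Y., 2020. Analytical solution of $k$th price auction. arXiv:1911.04865.
\item Monderer, D., Tennenholtz, M., 2000. $k$-price auctions. {\it Games and Economic Behavior} 31, 220--244.
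\item Nawar, A.-H., Sen, D., 2018. $k$th price auctions and Catalan numbers. {\it Economics Letters} 172, 69--73. arXiv:1808.05996.
\item Olver, F.W.J., Lozier, D.W., Boisvert, R.F., Clark, C.W. (eds.), 2010. {\it NIST Handbook of Mathematical Functions}. Cambridge University Press.
\item R\"uschendorf, L., 2009. On the distributional transform, Sklar's theorem, and the empirical copula process. {\it Journal of Statistical Planning and Inference} 139, 3921--3927.
\item Widder, D.V., 1941. {\it The Laplace Transform}. Princeton University Press.
\item Williamson, R.E., 1956. Multiply monotone functions and their Laplace transforms. {\it Duke Mathematical Journal} 23, 189--207.
\item Wolfstetter, E., 2001. Third- and higher-price auctions. In: Berninghaus, S., Braulke, M. (eds.), {\it Beitr\"age zur Mikro- und zur Makro\"okonomik}. Springer, 495--503.
\end{list}}

\end{document}
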